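\documentclass[12pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Om}{\Omega}
\newcommand{\form}{\mathfrak{a}}
\newcommand{\na}{\nabla_{\!\alpha}}
\DeclareMathOperator{\re}{Re}

\title{A short proof of the Riccati feedback formula in the $H^\infty$-control
of a singular parabolic system with convection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof, in corrected form, of the theorems of Cazacu, Marinoschi and
Rugin\u{a} on the $H^\infty$-control of the heat equation with a Hardy potential and
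convection in a bounded domain. Under their normalization of the output, every attenuation
level reached by some stabilizing feedback is reached by the Riccati feedback. One estimate
covers the subcritical and critical potentials and all bounded convection fields. The
restriction on the level, absent from the original statements, is shown to be necessary.
\end{abstract}

\section{Introduction}

In $H^\infty$-control one looks for a feedback which stabilizes a system and keeps the
$L^2$-gain from the disturbance to the output below a given level $\gamma$. The subject goes
back to Zames \cite{zames}. Its relation with algebraic Riccati equations is described in
\cite{DGKF} in finite dimensions, in \cite{vKPC} for semigroups with bounded control
operators, and in \cite{barbu,marinoschi} for hyperbolic and parabolic boundary control. For
Hilbert--Schmidt solutions of the Riccati equation and for approximation results, see
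\cite{marinoschi2,marinoschi3}.

Cazacu, Marinoschi and Rugin\u{a} \cite{CMR} applied this theory to the equation
\begin{equation}\label{eq:intro}
 y_t-\Delta y-\lambda\frac{y}{|x|^2}-a(x)y-v\cdot\nabla y=B_1w+B_2u
 \quad\text{in }(0,\infty)\times\Om,
\end{equation}
where $\Om\subset\R^N$, $N\ge3$, is a bounded domain containing the origin, $w$ is a
disturbance and $u$ is a scalar control. The parameter $\lambda>0$ is at most the best
constant in the Hardy inequality
\begin{equation}\label{eq:hardy}
 \int_\Om|\nabla y|^2dx\ge H_N\int_\Om\frac{|y|^2}{|x|^2}dx,\qquad y\in C_c^\infty(\Om),
 \qquad H_N:=\Big(\frac{N-2}{2}\Big)^2 .
\end{equation}
Their main results \cite[Theorems 3.1 and 4.2]{CMR} state that the problem is solved by
$u=-B_2^*Py$, where $P$ satisfies a Riccati equation. They assume that $v$ and
$\nabla\cdot v$ are bounded and, if $\lambda=H_N$, that $v$ is small. The proofs check the
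hypotheses of the abstract theorem in \cite{marinoschi}, separately for $\lambda<H_N$ and
$\lambda=H_N$. The second case uses the improved Hardy inequality of V\'azquez and Zuazua
\cite{VZ}, a regularization of the potential, Sobolev embeddings and complex resolvent
estimates.

These statements need one correction. They are made for every $\gamma>0$, and in that form
they are false (Proposition \ref{prop:gamma}). Indeed, the abstract theorem assumes that
some stabilizing feedback has gain less than $\gamma$. This means that $\gamma>\gamma_*$,
where $\gamma_*$ is the infimum of the gains. We prove the conclusion for all
$\gamma>\gamma_*$, hence for every level at which it can hold. We keep the normalization of
the output used in \cite{CMR}, and we ask only that $v$ be bounded.

The simplification comes from the inequality
\begin{equation}\label{eq:keyintro}
 \int_\Om\frac{|y|^2}{|x|}dx\le
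 2\Big(\int_\Om\Big(|\nabla y|^2-\lambda\frac{|y|^2}{|x|^2}\Big)dx\Big)^{1/2}
 \Big(\int_\Om|y|^2dx\Big)^{1/2},\qquad 0<\lambda\le H_N,
\end{equation}
which follows from one integration by parts. It gives the compactness of the energy space in
$L^2(\Om)$, and it shows that the convection is a lower order term even for $\lambda=H_N$.
Thus it replaces Lemmas 3.2, 3.3, 4.3 and 4.4 of \cite{CMR}, together with the tools listed
above. We do not quote the abstract theorem either: the operator $P$ is obtained from a
single application of the Lax--Milgram lemma. Finally, we derive detectability from classical
unique continuation, because the output injection chosen in \cite[Lemma 3.4]{CMR} need not
stabilize the system.

The ingredients have known origins. After the ground state substitution (see \cite{BV,VZ}),
\eqref{eq:keyintro} is an $L^2$ Caffarelli--Kohn--Nirenberg inequality, and proofs of such
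inequalities by integration by parts are given in \cite{costa,CFL}. The eigenvector test for
detectability comes from \cite{fattorini,triggiani}; see \cite{BT} for its use with unique
continuation. The sources of the Riccati argument are indicated before its proof.

Section 2 contains the abstract part. In Section 3 we treat \eqref{eq:intro} for all
$0<\lambda\le H_N$. Section 4, which is not needed for the proof, justifies the corrections.

\section{The $H^\infty$-control problem and preliminaries}

Let $H,U,W,Z$ be real Hilbert spaces. In this section $(\cdot,\cdot)$ and $|\cdot|$ denote
their scalar products and norms, while $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote
those of the corresponding spaces $L^2(\R_+;\cdot)$. We consider mild solutions of
\begin{equation}\label{eq:system}
 y'=Ay+B_1w+B_2u,\qquad z=C_1y+D_1u,\qquad y(0)=y_0 .
\end{equation}

\begin{definition}
An operator is called stable if it generates an exponentially stable $C_0$-semigroup. A pair
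$(A,C)$ is exponentially detectable if $A+KC$ is stable for some bounded operator $K$.
\end{definition}

By Datko's theorem \cite{datko}, a generator is stable if and only if all the orbits of its
semigroup belong to $L^2(\R_+;H)$. By Young's inequality, convolution with an exponentially
stable semigroup is bounded on $L^2(\R_+;H)$.

\begin{definition}
If $F\in L(H,U)$ and $A+B_2F$ is stable, let $G_F:L^2(\R_+;W)\to L^2(\R_+;Z)$ be the map
$w\mapsto z$ given by \eqref{eq:system} with $u=Fy$ and $y_0=0$. Such an $F$ solves the
$H^\infty$-control problem at level $\gamma$ if $\|G_F\|<\gamma$. We set
\[
 \gamma_*:=\inf\{\|G_F\|:\ F\in L(H,U),\ A+B_2F\text{ stable}\}\in[0,\infty].
\]
\end{definition}

We work under the following hypotheses.
\begin{itemize}
\item[$(h_1)$] $A$ generates a $C_0$-semigroup on $H$, and $B_1\in L(W,H)$, $B_2\in L(U,H)$,
$C_1\in L(H,Z)$, $D_1\in L(U,Z)$.
\item[$(h_2)$] $(A,C_1)$ is exponentially detectable.
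\item[$(h_3)$] $D_1^*D_1=I$ and $D_1^*C_1=0$, so that $|z|^2=|C_1y|^2+|u|^2$ and $D_1^*z=u$.
\end{itemize}

\begin{theorem}\label{thm:abstract}
Assume $(h_1)$--$(h_3)$ and let $\gamma>0$. Then $\gamma>\gamma_*$ if and only if there is an
operator
\begin{equation}\label{eq:P}
 P\in L(H,H)\cap L(D(A),D(A^*)),\qquad P=P^*\ge0,
\end{equation}
such that $\Lambda_P:=A-B_2B_2^*P+\gamma^{-2}B_1B_1^*P$ is stable and
\begin{equation}\label{eq:riccati}
 A^*Py+P\Lambda_Py+C_1^*C_1y=0\qquad\text{for all }y\in D(A).
\end{equation}
For any such $P$, the feedback $\tilde F=-B_2^*P$ solves the $H^\infty$-control problem at
level $\gamma$.
\end{theorem}

This result is known \cite{vKPC,marinoschi}. The change of control and the adjoint state
below are those of \cite{marinoschi}, where $\|z\|^2-\gamma^2\|w\|^2$ is first minimized in
$u$ and then maximized in $w$. We find its critical point in one step, in the spirit of the
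saddle point approach of \cite{staffans}. The final completion of the square is standard
\cite{DGKF}.

\begin{proof}
Write the equation as $y'=(A+KC_1)y-KC_1y+B_1w+B_2u$, with $K$ given by $(h_2)$. In view of
$(h_3)$, every solution of \eqref{eq:system} with $w,z\in L^2$ satisfies
\begin{equation}\label{eq:detect}
 \|y\|\le c\,(|y_0|+\|w\|+\|z\|).
\end{equation}

\emph{Step 1: construction of $P$.} Let $\gamma>\gamma_*$. Choose $F$ such that
$A_F:=A+B_2F$ is stable and $G:=G_F$ has norm less than $\gamma$, and put $C_F:=C_1+D_1F$.
For controls of the form $u=Fy+g$, with $g\in L^2(\R_+;U)$, we have
\[
 y'=A_Fy+B_2g+B_1w,\qquad z=C_Fy+D_1g=Sy_0+Mg+Gw,
\]
where $S$ and $M$ are bounded linear operators with values in $L^2(\R_+;Z)$. Taking $y_0=0$
and $w=0$ in \eqref{eq:detect}, we get $\|g\|\le\|u\|+\|Fy\|\le c'\|Mg\|$.

Given $y_0$, we look for $(g,w)$ such that
\begin{equation}\label{eq:critical}
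 M^*z=0,\qquad G^*z=\gamma^2w,
\end{equation}
that is,
\[
 \begin{pmatrix}M^*M&M^*G\\-G^*M&\gamma^2I-G^*G\end{pmatrix}
 \begin{pmatrix}g\\w\end{pmatrix}
 =\begin{pmatrix}-M^*Sy_0\\G^*Sy_0\end{pmatrix}.
\]
The quadratic form of this matrix is $\|Mg\|^2+\gamma^2\|w\|^2-\|Gw\|^2$, which is coercive.
By the Lax--Milgram lemma there is a unique solution, and it depends linearly and
continuously on $y_0$. Using the corresponding output $z$, define $Py_0:=S^*z$. If
$\tilde g,\tilde w,\tilde z$ correspond to $\tilde y_0$, then \eqref{eq:critical} gives
\[
 (Py_0,\tilde y_0)=\langle z,\tilde z-M\tilde g-G\tilde w\rangle
 =\langle z,\tilde z\rangle-\gamma^2\langle w,\tilde w\rangle .
\]
Hence $P=P^*$. Also $P\ge0$, because $\gamma^2\|w\|=\|G^*z\|\le\gamma\|z\|$.

\emph{Step 2: stability of $\Lambda_P$ and the Riccati equation.} Set
\[
 p(t):=\int_0^\infty e^{A_F^*s}C_F^*z(t+s)\,ds .
\]
By Fubini's theorem, $S^*z=p(0)$, $M^*z=B_2^*p+u$ and $G^*z=B_1^*p$. So \eqref{eq:critical}
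is equivalent to
\[
 u=-B_2^*p,\qquad w=\gamma^{-2}B_1^*p .
\]
These relations are preserved by translation in time. By uniqueness, the translate by $t$ of
our solution is the solution of \eqref{eq:critical} with initial state $y(t)$. Therefore
$p(t)=Py(t)$, and so $y(t)=e^{\Lambda_Pt}y_0$. Since $y\in L^2(\R_+;H)$ for every $y_0$,
Datko's theorem shows that $\Lambda_P$ is stable.

Now let $y_0,\phi\in D(A)$. Splitting the integral for $p(0)$ at time $t$, we obtain
\[
 (Py_0,\phi)=\int_0^t(z(s),C_Fe^{A_Fs}\phi)\,ds+(Pe^{\Lambda_Pt}y_0,e^{A_Ft}\phi).
\]
Here $z=(C_1-D_1B_2^*P)y$ is continuous. Differentiation at $t=0$ and $(h_3)$ give
\[
 0=(C_1y_0,C_1\phi)-(B_2^*Py_0,F\phi)+(P\Lambda_Py_0,\phi)+(Py_0,A\phi+B_2F\phi).
\]
The two terms containing $F$ cancel. Thus $Py_0\in D(A^*)$ and \eqref{eq:riccati} holds,
which in turn gives $P\in L(D(A),D(A^*))$.

\emph{Step 3: the feedback $\tilde F$.} Let $P$ be any operator as in the statement. Take
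$u=-B_2^*Py$ in \eqref{eq:system} and put $r:=w-\gamma^{-2}B_1^*Py$. If $y_0\in D(A)$ and $w$
is of class $C^1$, then $y$ is a classical solution, and \eqref{eq:riccati} gives
$2(Ay,Py)=|u|^2-|C_1y|^2-\gamma^{-2}|B_1^*Py|^2$. Hence
\[
 \frac{d}{dt}(Py,y)=2(Ay,Py)-2|u|^2+2(w,B_1^*Py)=-|z|^2+\gamma^2|w|^2-\gamma^2|r|^2 .
\]
We integrate over $(0,T)$, use $P\ge0$, extend by density to all $y_0\in H$ and $w\in L^2$,
and let $T\to\infty$. This yields
\begin{equation}\label{eq:dissip}
 \|z\|^2+\gamma^2\|r\|^2\le(Py_0,y_0)+\gamma^2\|w\|^2 .
\end{equation}
For $w=0$, \eqref{eq:dissip} and \eqref{eq:detect} show that $y\in L^2(\R_+;H)$, so
$A+B_2\tilde F$ is stable. For $y_0=0$, the equation reads $y'=\Lambda_Py+B_1r$. As
$\Lambda_P$ is stable, $\|w\|=\|r+\gamma^{-2}B_1^*Py\|\le\kappa\|r\|$ for some constant
$\kappa\ge1$. Then \eqref{eq:dissip} gives
$\|G_{\tilde F}\|^2\le\gamma^2(1-\kappa^{-2})<\gamma^2$. In particular, $\gamma>\gamma_*$.
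\end{proof}

To check $(h_2)$ we shall use the classical eigenvector test. Eigenvectors are always taken
in the complexified space.

\begin{lemma}\label{lem:hautus}
Let $A$ generate a $C_0$-semigroup on $H$ which is compact for $t>0$, and let $C$ be a
bounded operator from $H$ to a Hilbert space. Then $(A,C)$ is exponentially detectable if and
only if $C\phi\ne0$ whenever $A\phi=\mu\phi$, $\phi\ne0$ and $\re\mu\ge0$.
\end{lemma}

\begin{proof}
If $A\phi=\mu\phi$ and $C\phi=0$, then $(A+KC)\phi=\mu\phi$ for every $K$. So the condition
is necessary. Conversely, by compactness, the spectral projection associated with
$\{\re\mu\ge0\}$ splits $H$ into invariant subspaces $H_+\oplus H_-$, where $H_+\subset D(A)$
has finite dimension and $A$ is stable on $H_-$ \cite[Section V.3]{EN}. No eigenvector in
$H_+$ lies in $\ker C$. The Hautus test and pole placement for matrices \cite{sontag}
therefore give $K:C(H_+)\to H_+$ such that $A+KC$ is stable on $H_+$. Extend $K$ by zero on
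$C(H_+)^\perp$. The equation $y'=(A+KC)y$ becomes
\[
 y_-'=Ay_-,\qquad y_+'=(A+KC)y_++KCy_-,
\]
and both components decay exponentially.
\end{proof}

We also recall two textbook results.

\smallskip
\noindent\emph{Generation by forms} \cite[Theorems VI.2.1 and IX.1.24]{kato}. Let
$V\subset X$ be complex Hilbert spaces with dense and continuous injection. Let $\form$ be a
continuous sesquilinear form on $V$ such that
$\re\form(y,y)\ge\delta\|y\|_V^2-\omega\|y\|_X^2$ for some $\delta>0$ and $\omega\in\R$. Then
the operator defined by $(Ay,\phi)_X=-\form(y,\phi)$ for all $\phi\in V$ generates an
analytic $C_0$-semigroup on $X$, and $sI-A$ is invertible for $s>\omega$.

\smallskip
\noindent\emph{Unique continuation} (\cite{aronszajn}, \cite[Theorem 17.2.6]{hormander}). Let
$O\subset\R^N$ be open and connected, and let $\phi\in H^2_{loc}(O)$ satisfy
$|\Delta\phi|\le q\,(|\phi|+|\nabla\phi|)$ with $q\in L^\infty_{loc}(O)$. If $\phi$ vanishes
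on a nonempty open subset of $O$, then $\phi=0$.

\section{The subcritical and critical cases}

Let $\Om\subset\R^N$, $N\ge3$, be open, bounded and connected, with $0\in\Om$. We write
$(\cdot,\cdot)_2$ and $\|\cdot\|_2$ for the scalar product and the norm of $L^2(\Om)$. The
system is
\begin{equation}\label{eq:pde}
\left\{\begin{array}{ll}
 y_t-\Delta y-\lambda\dfrac{y}{|x|^2}-ay-v\cdot\nabla y=B_1w+B_2u&\text{in }(0,\infty)\times\Om,\\[2mm]
 y=0&\text{on }(0,\infty)\times\partial\Om,\\
 y(0)=y_0&\text{in }\Om,\\
 z=C_1y+D_1u&\text{in }(0,\infty)\times\Om.
\end{array}\right.
\end{equation}
Here $H=W=Z=L^2(\Om)$, $U=\R$ and
\[
 B_1w=\chi_{\omega_1}w,\qquad B_2u=bu,\qquad C_1y=\chi_{\Om_C}y,\qquad
 D_1u=\chi_{\Om\setminus\Om_C}u,
\]
with measurable sets $\omega_1,\Om_C\subset\Om$. The coefficients are real, and we assume
\begin{gather}
 a\in L^\infty(\Om),\qquad v\in(L^\infty(\Om))^N,\qquad b\in L^2(\Om),\label{eq:coeff}\\
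 \Om_C\text{ has nonempty interior},\qquad|\Om\setminus\Om_C|=1.\label{eq:sets}
\end{gather}
In \cite{CMR} one has $a=a_0\chi_{\Om_0}$ for a region $\Om_0\subset\subset\Om_C$, which gives
the first condition in \eqref{eq:sets}. The second is the normalization $(i_3)$ of that
paper, since $D_1^*D_1=|\Om\setminus\Om_C|$. Any value $\rho=|\Om\setminus\Om_C|>0$ is reduced
to it by taking $\sqrt\rho\,u$ as the control. Then $B_2^*P$ becomes $\rho^{-1}B_2^*P$, both
in $\Lambda_P$ and in $\tilde F$.

For $0<\lambda\le H_N$, let $\HH$ be the completion of $C_c^\infty(\Om)$ in the norm
\[
 \|y\|_\HH:=\Big(\int_\Om\Big(|\nabla y|^2-\lambda\frac{|y|^2}{|x|^2}\Big)dx\Big)^{1/2}.
\]
By \eqref{eq:hardy}, $\HH=H_0^1(\Om)$ if $\lambda<H_N$. For $\lambda=H_N$ it is the space of
\cite{VZ}. As in \cite{CMR}, we set
\begin{equation}\label{eq:A}
 Ay:=\Delta y+\lambda\frac{y}{|x|^2}+ay+v\cdot\nabla y\ \text{ in }\mathcal D'(\Om),\qquad
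 D(A):=\{y\in\HH:\ Ay\in L^2(\Om)\}.
\end{equation}
Lemma \ref{lem:key} will show that each term makes sense. The main result is the following.

\begin{theorem}\label{thm:main}
Let $0<\lambda\le H_N$ and assume \eqref{eq:coeff}--\eqref{eq:sets}. For every
$\gamma>\gamma_*$ there is an operator $P$ which satisfies \eqref{eq:P} and the Riccati
equation \eqref{eq:riccati}, such that $\Lambda_P$ is stable and
\[
 \tilde F=-B_2^*P\in L(L^2(\Om),\R)
\]
solves the $H^\infty$-control problem for \eqref{eq:pde} at level $\gamma$. For
$0<\gamma\le\gamma_*$ the problem has no solution, and no $P$ satisfying
\eqref{eq:P}--\eqref{eq:riccati} makes $\Lambda_P$ stable.
\end{theorem}

We check $(h_1)$--$(h_3)$ in turn. In the three lemmas below, functions are complex valued.

\medskip
$(h_1)$ The operators $B_1,B_2,C_1,D_1$ are clearly bounded. To deal with $A$, choose
$\alpha\in(0,\frac{N-2}2]$ such that $\alpha(N-2-\alpha)=\lambda$, and put
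\[
 \na y:=\nabla y+\alpha\frac{x}{|x|^2}\,y .
\]

\begin{lemma}\label{lem:key}
The space $\HH$ is compactly embedded in $L^2(\Om)$, and all $y\in\HH$ satisfy
\begin{equation}\label{eq:key}
 \|y\|_\HH=\|\na y\|_2,\qquad\int_\Om\frac{|y|^2}{|x|}dx\le2\|y\|_\HH\|y\|_2 .
\end{equation}
Moreover, $y\mapsto\nabla y$ and $y\mapsto y/|x|^2$ are continuous from $\HH$ to $L^1(\Om)$.
\end{lemma}

\begin{proof}
Let $y\in C_c^\infty(\Om)$ and $1\le s\le2$. Since $\nabla\cdot(x/|x|^s)=(N-s)/|x|^s$ in
$\mathcal D'(\R^N)$, an integration by parts gives
\begin{equation}\label{eq:ibp}
 (N-s-2\alpha)\int_\Om\frac{|y|^2}{|x|^s}dx=-2\re\int_\Om\bar y\,\frac{x}{|x|^s}\cdot\na y\,dx .
\end{equation}
We expand the square of $\nabla y=\na y-\alpha xy/|x|^2$ and use the case $s=2$:
\[
 \|\nabla y\|_2^2=\|\na y\|_2^2+\big(\alpha(N-2-2\alpha)+\alpha^2\big)\int_\Om\frac{|y|^2}{|x|^2}dx
 =\|\na y\|_2^2+\lambda\int_\Om\frac{|y|^2}{|x|^2}dx .
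\]
This is the equality in \eqref{eq:key}. The inequality follows from the case $s=1$ and the
Cauchy--Schwarz inequality, because $N-1-2\alpha\ge1$.

In particular $\|y\|_2\le2R\|y\|_\HH$, where $R:=\sup_\Om|x|$. If test functions $y_n$ form a
Cauchy sequence in $\HH$ and tend to $0$ in $L^2(\Om)$, then $\na y_n\to0$ in
$\mathcal D'(\Om\setminus\{0\})$, so the $L^2$-limit of $\na y_n$ is $0$. Thus $\HH$ is a
subspace of $L^2(\Om)\cap H^1_{loc}(\Om\setminus\{0\})$, and \eqref{eq:key} extends to it.

Let $\theta:\R^N\to[0,1]$ be smooth, equal to $0$ near the origin and to $1$ for
$|x|\ge\varepsilon$. The map $y\mapsto\theta y$ is bounded from $\HH$ to $H_0^1(\Om)$, hence
compact from $\HH$ to $L^2(\Om)$. By \eqref{eq:key},
\[
 \|y-\theta y\|_2^2\le\varepsilon\int_\Om\frac{|y|^2}{|x|}dx\le4\varepsilon R\|y\|_\HH^2 .
\]
So the embedding is a norm limit of compact operators.

Finally, $|\nabla y|\le|\na y|+\alpha|y|/|x|$, while \eqref{eq:ibp} with $s=3/2$ and
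\eqref{eq:key} give $\||x|^{-3/4}y\|_2\le c\|y\|_\HH$. The last assertion follows, since
$|x|^{-1}$ and $|x|^{-5/4}$ belong to $L^2(\Om)$.
\end{proof}

\begin{lemma}\label{lem:generation}
The operator $A$ generates an analytic $C_0$-semigroup on $L^2(\Om)$, which is compact for
$t>0$.
\end{lemma}

\begin{proof}
For $y,\phi\in\HH$ set
\[
 \form(y,\phi):=(\na y,\na\phi)_2-\int_\Om(ay+v\cdot\nabla y)\bar\phi\,dx .
\]
From $|\nabla y|\le|\na y|+\alpha|y|/|x|$ and \eqref{eq:key} we get
\[
 \int_\Om|\nabla y||\phi|\,dx\le\|y\|_\HH\|\phi\|_2
 +2\alpha\big(\|y\|_\HH\|y\|_2\|\phi\|_\HH\|\phi\|_2\big)^{1/2}.
\]
Hence $\form$ is continuous on $\HH$. For $\phi=y$ the right-hand side is at most
$(N-1)\|y\|_\HH\|y\|_2$, so
\begin{equation}\label{eq:garding}
 \re\form(y,y)\ge\tfrac12\|y\|_\HH^2-\omega_0\|y\|_2^2,\qquad
 \omega_0:=\|a\|_\infty+\tfrac12(N-1)^2\|v\|_\infty^2 .
\end{equation}
For $\phi\in C_c^\infty(\Om)$, the distribution $Ay$ takes the value $-\form(y,\phi)$ at
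$\bar\phi$. This follows by polarization from \eqref{eq:key} when $y$ is a test function, and
then for all $y\in\HH$ by the last assertion of Lemma \ref{lem:key}. So \eqref{eq:A} is the
operator defined by $\form$, and it generates an analytic semigroup. For $t>0$, $e^{At}$ maps
$L^2(\Om)$ boundedly into $D(A)$, hence into $\HH$ by \eqref{eq:garding}. It is therefore
compact.
\end{proof}

Since the coefficients are real, the semigroup preserves real functions, and $(h_1)$ holds.

\medskip
$(h_2)$ This is the content of the next lemma.

\begin{lemma}\label{lem:detect}
The pair $(A,C_1)$ is exponentially detectable.
\end{lemma}

\begin{proof}
Suppose that $A\phi=\mu\phi$ and $C_1\phi=0$. In the connected open set
$O=\Om\setminus\{0\}$ we have $\phi\in H^1_{loc}(O)$ and
\[
 \Delta\phi=\Big(\mu-a-\frac{\lambda}{|x|^2}\Big)\phi-v\cdot\nabla\phi .
\]
The coefficients are locally bounded in $O$, so $\phi\in H^2_{loc}(O)$. As $\phi$ vanishes in
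the interior of $\Om_C$, unique continuation gives $\phi=0$. Lemma \ref{lem:hautus} applies.
\end{proof}

$(h_3)$ We have $D_1^*f=\int_{\Om\setminus\Om_C}f\,dx$. Thus $D_1^*C_1=0$ and
$D_1^*D_1=|\Om\setminus\Om_C|=1$.

\medskip
Theorem \ref{thm:main} now follows from Theorem \ref{thm:abstract} and the definition of
$\gamma_*$.\qed

\section{The restriction on $\gamma$}

The condition $\gamma>\gamma_*$ cannot be replaced by $\gamma>0$.

\begin{proposition}\label{prop:gamma}
Under the assumptions of Theorem \ref{thm:main}, the following hold.
\begin{itemize}
\item[(a)] $\gamma_*<\infty$ if and only if $(b,\psi)_2\ne0$ for every eigenfunction $\psi$ of
$A^*$ whose eigenvalue has nonnegative real part.
\item[(b)] If $|\omega_1\cap\Om_C|>0$, then $\gamma_*>0$ for every $b\in L^2(\Om)$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) We have $\gamma_*<\infty$ exactly when some $A+B_2F$ is stable, that is, when
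$(A^*,B_2^*)$ is exponentially detectable. Apply Lemma \ref{lem:hautus} to this pair.

(b) Fix $s>\omega_0$ and put $Q:=(sI-A)^{-1}$. Let $f$ be real, vanish outside
$\omega_1\cap\Om_C$ and satisfy $\|f\|_2=1$. By \eqref{eq:garding},
$(Qf,f)_2=s\|Qf\|_2^2+\form(Qf,Qf)>0$.

Let $A+B_2F$ be stable, and take $y_0=0$, $u=Fy$ and $w(t)=e^{-st}f$. With the notation
$\hat h:=\int_0^\infty e^{-st}h(t)\,dt$, we have
\[
 \hat y=\frac1{2s}Qf+\hat u\,Qb,\qquad
 \big(\|C_1\hat y\|_2^2+|\hat u|^2\big)^{1/2}=\|\hat z\|_2
 \le\frac{\|z\|_{L^2(\R_+;Z)}}{\sqrt{2s}}\le\frac{\|G_F\|}{2s}.
\]
Take the scalar product of the first relation with $f$. Since
$(\hat y,f)_2=(C_1\hat y,f)_2$, we obtain
\[
 \|G_F\|\ge\frac{(Qf,f)_2}{1+|(Qb,f)_2|}>0,
\]
and this bound does not depend on $F$.
\end{proof}

For example, take $v=0$ and a ball $\omega_1=\Om_0\subset\subset\Om_C$. These data are allowed
in \cite[Theorems 3.1 and 4.2]{CMR}, but the problem has no solution for small $\gamma$. If in
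addition $b=0$ and $a_0$ is large, then $A=A^*$ has a positive eigenvalue, and there is no
solution for any $\gamma$.

We end with two observations on detectability. First, the choice $K=-kI$ made in
\cite[Lemma 3.4]{CMR} can fail for all $k$. Let $0<\lambda<H_N$, $a=a_0\chi_{\Om_0}\ge0$,
$0\notin\overline{\Om_C}$ and $v=-2mx$ with $m>0$. The substitution $y=e^{m|x|^2/2}f$ shows
that $A-kC_1$ is similar to the self-adjoint operator
\[
 \Delta+\frac{\lambda}{|x|^2}+mN-m^2|x|^2+a-k\chi_{\Om_C}.
\]
Since $(-\Delta+|x|^2-N)e^{-|x|^2/2}=0$ and $\lambda>0$, a truncation
$f\in C_c^\infty(\R^N)$ of this Gaussian satisfies
\[
 \int_{\R^N}\Big(|\nabla f|^2+\Big(|x|^2-N-\frac{\lambda}{|x|^2}\Big)f^2\Big)dx<0 .
\]
For large $m$ the function $f(\sqrt m\,x)$ is supported in $\Om\setminus\Om_C$. Using it in
the Rayleigh quotient, we see that $A-kC_1$ has a positive eigenvalue for every $k$.

Second, the conclusion of Theorem \ref{thm:main} itself contains a unique continuation
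statement. Let $P$ be as in that theorem, and suppose that $A\phi=i\tau\phi$, $\tau\in\R$, and
$\phi=0$ on $\Om_C$. Then \eqref{eq:riccati} reads $\Lambda_P^*P\phi=-i\tau P\phi$. Since
$\Lambda_P$ is stable, $P\phi=0$. Hence $\Lambda_P\phi=i\tau\phi$, and so $\phi=0$.

\end{document}
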